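# Bilinear games determine the last-iterate rate of every stationary learning rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the last-iterate rate in smooth monotone games of every stationary linear learning rule with exponentially fading memory, one gradient per round and a small constant step size. This class contains all convergent $p$-SCLI algorithms. If such a rule converges in scalar bilinear games, then it converges in all unconstrained smooth monotone games. Its worst-case rate is the same in both classes, namely $\Theta(T^{-1/(2k)})$, for an integer $k$ that can be read off from its coefficients. The upper bound extends to arbitrary convex action sets exactly when the projected rule comes to rest under zero gradients. It also holds when the players use different rules. The proof combines a near-affinity property of monotone Lipschitz operators with an energy estimate that uses both past and future iterates.

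## 1 Introduction

In multi-agent online learning, $K$ players repeatedly choose actions, and each observes only the gradient of its own cost at the profile just played. We want the profile itself, rather than its time average, to approach a Nash equilibrium.

Golowich, Pattathil and Daskalakis [GPD20] proved two results about this problem in smooth monotone games. One algorithm, optimistic gradient (OG), has last-iterate rate $O(T^{-1/2})$. No algorithm in a large stationary class, the $p$-SCLIs, does better, even in bilinear games. Later work proved upper bounds for several more algorithms, each through its own potential function, often found by computer search (Table 1).

In a bilinear game, by contrast, a stationary algorithm is a linear recurrence, and its behavior is an eigenvalue computation. For this reason new algorithms are routinely tried on bilinear games first. We ask how much that trial proves:

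$$\textit{Do bilinear games determine the last-iterate rate of a stationary rule in all monotone games?}\tag{$\star$}$$

| Algorithms | Setting | Guarantee |
|---|---|---|
| OG | unconstrained, Lipschitz Jacobian | $O(T^{-1/2})$ [GPD20] |
| Extragradient, two-projection OG | constrained | $O(T^{-1/2})$ [COZ22, GTG22] |
| Reflected gradient | constrained | $O(T^{-1/2})$ [CZ23a] |
| Different optimistic rules for different players | nonnegative sum of regrets | $O(T^{-1/2})$, best iterate only [APFS22] |
| Every $p$-SCLI | bilinear | $\Omega(T^{-1/2})$ [GPD20] |
| **Every convergent stationary rule** | **with or without constraints** | $\Theta(T^{-1/(2k)})$ **(Theorems 2 and 5)** |

*Table 1: Rates for algorithms with constant coefficients. The upper bound in the last row allows a different rule for each player.*

### 1.1 Our contributions

We answer $(\star)$ positively for sufficiently small constant step sizes.

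- A rule that converges in bilinear games has a well-defined *order* $k\ge1$ (Proposition 1). It then has last-iterate rate $O(T^{-1/(2k)})$ in every unconstrained smooth monotone game (Theorem 2). The bound does not depend on the dimension or on the number of players, and it needs no smoothness of the Jacobian.
- The theorem covers constraints under one further qualitative condition, which is also necessary. It covers populations that use different rules, with no compatibility condition between the rules.
- Bilinear games give a matching lower bound (Theorem 5). The exponents attained by $p$-SCLIs are exactly $\frac12,\frac14,\dots,\frac1{2(p-1)}$ (Proposition 6).
- The restriction to one gradient per round, which online learning imposes, is essential. With two gradients per round the answer to $(\star)$ is negative (Proposition 7).

Particular cases include the forward-reflected-backward method [MT20] with momentum, the golden ratio algorithm [Mal20], and optimistic rules with delayed feedback (Corollary 3). We know of no earlier last-iterate rate for these rules in general constrained monotone games, or for mixtures of them.

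### 1.2 Related work

**Last-iterate rates.** The first rate for general smooth monotone problems was proved for extragradient [GPDO20]. The second-order smoothness assumed there and in [GPD20] was removed in [GLG22, COZ22, GTG22]. Those results have explicit constants, which ours do not. Extragradient and two-projection OG lie outside our class, while unconstrained OG lies inside it.

Time-varying anchoring achieves $O(1/T)$ [CZ23b]. Optimistic follow-the-regularized-leader has no uniform last-iterate rate under constraints [CFG+24]. Bilinear analyses of several stationary methods appear in [ZY20], and [ABM23] enlarged the parameter range of the golden ratio algorithm.

**From linear to nonlinear stability.** The closest general theorem is Dahlquist's [Dah78]: A-stable multistep methods, in one-leg form, are contractive for all monotone operators. A learning rule is explicit and therefore never A-stable. For explicit methods a linear test can mislead, as it does for the tuned heavy-ball method [LRP16].

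Our proof uses multipliers of the kind introduced in control theory [ZF68] and numerical analysis [NO81]. Related methods give linear rates in strongly monotone games [ZBLG21]. The separation argument in Lemma 8 follows an idea from exactness results for such stability tests [MT93, KS24].

## 2 Preliminaries

**Monotone games.** Player $i$ chooses an action in a closed convex subset $\mathcal Z_i$ of a real Hilbert space $\mathcal H_i$, for example $\mathbb R^{n_i}$. The player is *unconstrained* if $\mathcal Z_i=\mathcal H_i$. Let $\mathcal Z$ and $\mathcal H$ be the products. The costs $f_i$ are differentiable on $\mathcal H$, and $F=(\nabla_1f_1,\dots,\nabla_Kf_K)$. The game is *$\ell$-smooth monotone* if
$$\langle F(z)-F(z'),z-z'\rangle\ge0,\qquad \|F(z)-F(z')\|\le\ell\|z-z'\|\qquad\text{for all }z,z'\in\mathcal H .$$

Let $N(z)$ be the normal cone of $\mathcal Z$ at $z$. We measure the distance from equilibrium by
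$$\operatorname{res}(z)=\min_{n\in N(z)}\|F(z)+n\|.$$
The Nash equilibria are the zeros of $\operatorname{res}$. Without constraints, $\operatorname{res}$ is the gradient gap $\|F(z)\|$. Since each cost is convex in the player's own action, the total gain from unilateral deviations to the components of any $z'\in\mathcal Z$ is at most $\|z-z'\|\operatorname{res}(z)$.

**Definition 1 (Stationary rule).** A *rule* is a pair of real, exponentially decaying sequences $(a_j)_{j\ge1}$ and $(b_j)_{j\ge1}$ with $\sum_ja_j>0$. A player who uses it with step size $\eta>0$ plays
$$z_t=\Pi\Big(z_{t-1}+\sum_{j\ge1}b_j(z_{t-j}-z_{t-j-1})-\eta\sum_{j\ge1}a_jg_{t-j}\Big),\qquad t\ge1.\tag{1}$$
Here $\Pi$ is the projection onto the player's action set, and $g_t$ is the player's gradient at time $t$.

We also write $z_t$ for the whole profile, so that $g_t=F(z_t)$. A *history* is a sequence $(z_t)_{t\le0}$ in $\mathcal Z$ with bounded increments. It has *size at most $D$*, relative to an equilibrium $z^*$, if $\|z_0-z^*\|$ and all its increments have norm at most $D$. The usual initialization is a constant history.

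A $p$-SCLI [ASS16, GPD20] is an unconstrained iteration $z_t=\sum_{j=1}^p(\beta_jz_{t-j}-\eta a_jg_{t-j})$. It can converge to a nonzero equilibrium only if $\sum\beta_j=1$. It can converge for $F(z)=\ell z$ from all initializations only if $\sum a_j>0$, since otherwise it has a real characteristic root that is at least $1$. Under these two conditions it is a rule.

**Definition 2 (Bilinear test).** A rule *passes the bilinear test* if there is $\nu_0>0$ with the following property. For every $\nu\in[0,\nu_0]$, self-play with $\eta=1$ in the game $\min_{x\in\mathbb R}\max_{y\in\mathbb R}\nu xy$ converges to an equilibrium from every history.

**Definition 3 (Settling).** A rule *settles* if, when all gradients are zero, $\|z_t-z_{t-1}\|\to0$ for every closed convex subset of every Hilbert space and every history in that subset.

Neither definition assumes a rate. The first can be checked from the functions
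$$A(w)=\sum_{j\ge1}a_jw^j,\qquad B(w)=1-\sum_{j\ge1}b_jw^j,\qquad \lambda(w)=\frac{(1-w)B(w)}{A(w)} .$$

**Proposition 1.** *A rule passes the bilinear test if and only if $B$ has no zero in the closed unit disk and, for some integer $k\ge1$ and some $c_0>0$,*
$$\operatorname{Re}\lambda(e^{i\omega})=c_0\,\omega^{2k}+O(\omega^{2k+2})\qquad(\omega\to0).\tag{2}$$

We call $k$ the *order* of the rule. When $B$ has no zero in the closed disk, Taylor expansion shows that (2) holds with $k=1$ exactly when
$$\frac{A'(1)}{A(1)}-\frac{B'(1)}{B(1)}<\frac12 .\tag{3}$$
The left side is the mean delay with which the rule responds to a gradient. It equals $1$ for gradient descent and $0$ for OG.

## 3 Last-iterate rates for all stationary rules

**Theorem 2 (Main theorem).** *Let $\mathcal R$ be a finite set of rules that pass the bilinear test, and let $k$ be the largest of their orders. There are constants $c,C>0$, depending only on $\mathcal R$, with the following property.*

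*Consider an $\ell$-smooth monotone game with an equilibrium $z^*$. Suppose that each player uses a rule from $\mathcal R$, and that the rule of every constrained player settles. If $\eta\ell\le c$ and the history has size at most $D$, then*
$$\|z_T-z_{T-1}\|+\eta\operatorname{res}(z_T)\le\frac{CD}{T^{1/(2k)}}\qquad\text{for all }T\ge1.\tag{4}$$
*In finite dimension, $z_T$ also converges to a Nash equilibrium.*

Settling is necessary, because (4) applied to the zero game implies it. It does not follow from the bilinear test; Appendix A gives an example. Fixed ratios between the players' step sizes can be absorbed into the coefficients $a_j$.

**Corollary 3.** *The following rules settle and have order $1$. Hence any finite mixture of them, with a small constant step size, has last-iterate rate $O(T^{-1/2})$ in constrained smooth monotone games.*

1. *Optimism with momentum, for $|\beta|<1$ and $\alpha>\frac1{1-\beta}-\frac12$:*
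$$z_t=\Pi\big(z_{t-1}+\beta(z_{t-1}-z_{t-2})-\eta(1+\alpha)g_{t-1}+\eta\alpha g_{t-2}\big).$$
2. *The golden ratio algorithm, for $1<\varphi<3$:*
$$z_t=\Pi(\bar z_{t-1}-\eta g_{t-1}),\qquad \bar z_t=(1-\varphi^{-1})z_t+\varphi^{-1}\bar z_{t-1}.$$
3. *Optimism with a fixed delay $\tau\ge0$:*
$$z_t=\Pi\big(z_{t-1}-\eta(\tau+2)g_{t-\tau-1}+\eta(\tau+1)g_{t-\tau-2}\big).$$

*For smaller $\alpha$ in item 1, and for $\varphi\ge3$ in item 2, the rule fails the bilinear test.*

### 3.1 Proof overview: near-affinity and two-sided multipliers

First ignore the constraints and the boundary terms. By Parseval's identity, pairing the update with $z_t-z^*$ shows that the energy at frequency $\omega$ is dissipated when $\operatorname{Re}\lambda(e^{i\omega})>0$. The bilinear test guarantees this only near $\omega=0$, and every explicit rule has the wrong sign somewhere on the circle. A linear operator never mixes frequencies. A nonlinear one might keep supplying energy to the bad frequencies, while the damping $\omega^{2k}$ at the good ones is very weak.

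The following fact rules this out. It is a known consequence of the transportation formula for monotone operators [BSS99], and it has been used to study averaged iterates [MS10].

**Lemma 4 (Near-affinity).** *Let $F$ be monotone and $\ell$-Lipschitz on $\mathcal H$. For points $z_i$, set $\Gamma_{ij}=\langle F(z_i)-F(z_j),z_i-z_j\rangle$. For every finite probability vector $\alpha$,*
$$\Big\|\sum_i\alpha_iF(z_i)-F\Big(\sum_i\alpha_iz_i\Big)\Big\|^2\le4\ell\sum_{i<j}\alpha_i\alpha_j\Gamma_{ij}.$$

We apply it to high-order finite differences along the trajectory. It shows that $F$ can create high frequencies only by making the monotonicity inequalities between nearby iterates strict. For a small step size, that slack outweighs the damage.

To handle constraints and different rules, we pair the update with a filtered copy of the trajectory. The filter has three properties. It cancels each player's gradient weights to order $2k$, it makes the linear part dissipative at every nonzero frequency, and it has the correct sign against normal vectors.

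The same estimate then applies to two sequences. Applied to $z_t-z^*$, it yields a time at which the play moves slowly. Applied to $z_t-z_{t-1}$, it shows that the play never speeds up by more than a constant factor afterwards. This two-stage plan is that of [GPDO20, GPD20]. Like the adaptive potential function of [GPD20], our estimate depends on future iterates. The proof is in Appendix B.

## 4 Lower bounds and the possible exponents

**Theorem 5 (Matching lower bound).** *Let a rule pass the bilinear test with order $k$. There is $c>0$ such that the following holds for all $\eta,\ell,D>0$ and all sufficiently large $T$. For some $\nu\in(0,\ell]$ and some history of size at most $D$, self-play in $\min_x\max_y\nu xy$ satisfies*
$$\eta\|F(z_T)\|\ge cD\,T^{-1/(2k)}.$$

Theorems 2 and 5 classify all rules in unconstrained games. Either a rule fails in some $\ell$-smooth bilinear game at every step size, or its worst-case rate is $\Theta(T^{-1/(2k)})$ at every sufficiently small step size.

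**Proposition 6.** *The orders of the $p$-SCLI rules that pass the bilinear test are exactly $1,\dots,p-1$. Each is attained by a rule that settles.*

For example, the three-step Adams–Bashforth rule has $B=1$ and $A=(23w-16w^2+5w^3)/12$. It satisfies $\operatorname{Re}\lambda(e^{i\omega})\sim\frac38\omega^4$, so its rate is $\Theta(T^{-1/4})$.

**Proposition 7 (Two gradients per round).** *There is a stationary linear method with two gradient evaluations per round that has the following properties. It coincides with the three-step Adams–Bashforth rule whenever $F$ is affine. For all $\eta,\ell>0$, it has a nonconvergent run in an $\ell$-smooth monotone game on $\mathbb R^2$ with a unique equilibrium.*

The proofs are in Appendix C.

## 5 Discussion

For stationary learning rules with small steps, nonlinearity affects neither convergence nor its exponent. The step-size threshold in Theorem 2 depends on the rules, and we have not computed it. We do not know whether the exponent stays the same up to the true stability threshold.

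Lemma 4 evaluates $F$ outside $\mathcal Z$, so operators that are monotone only on $\mathcal Z$ need a different argument. It also remains open to classify rules with several projections per round, and to decide which methods with several gradients per round avoid the failure in Proposition 7.

## A Additional preliminaries

### A.1 Proof of Proposition 1

Identify $(x,y)$ with $z=x+iy$, so that the test game has $F(z)=-i\nu z$. Suppose that the rule passes.

If $B(w)=0$ with $|w|\le1$, then $z_t-z_{t-1}=w^{-t}$ defines a nonconvergent run for $\nu=0$. So $B$ has no such zero. Since $B(0)=1$, it follows that $B(1)>0$.

If $(1-w)B(w)=\pm i\nu A(w)$ with $|w|\le1$ and $0<\nu\le\nu_0$, then $w^{-t}$ or its conjugate is a run that does not tend to $0$. Hence $\lambda$ avoids the imaginary axis on the connected set $\{|w|\le1,\ 0<|w-1|<\delta\}$, for small $\delta$. It is positive at the real points of this set, so $\operatorname{Re}\lambda>0$ throughout. The function $\operatorname{Re}\lambda(e^{i\omega})$ is even, real analytic near $0$, and zero at $0$. This gives (2).

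The converse follows from Theorem 2, whose proof uses the bilinear test only through the two conditions just derived. ∎

### A.2 A rule that passes the test but does not settle

Take $B=(1-0.9w)^4$ and $A=(2w-w^2)B$. This rule has the same $\lambda$ as OG, so it passes the test.

At $w=e^{2\pi i/3}$, the argument of $B(w)$ lies between $-120^\circ$ and $-110^\circ$. Thus $B(w)$ and $(1-w)^2B(w)$ both have negative real part. These two inequalities say that $-(1-w)B(w)w^{-t}$ is normal to the triangle $\operatorname{conv}\{1,w,w^2\}$ at $w^{-t}$. So $z_t=w^{-t}$ is a run of (1) on this triangle with zero gradients.

## B Proofs for Section 3

Constants $c,C>0$ depend only on $\mathcal R$ and may change from line to line. We always assume $\eta\ell\le1$. We merge all players who use the same rule into one block, so the number of blocks is at most $|\mathcal R|$.

A *filter* is a series $X(w)=\sum_{j\in\mathbb Z}X_jw^j$ with real, exponentially decaying coefficients. It acts on sequences by $(Xx)_t=\sum_jX_jx_{t-j}$. Different blocks may use different filters. Set
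$$\Delta=1-w,\qquad X^*(w)=X(1/w).$$
On the unit circle $X^*=\overline X$, and inequalities between functions of $w$ are meant on that circle. A filter that vanishes to order $q$ at $w=1$ equals $\Delta^q$ times a filter.

The update (1) is equivalent to
$$(B\Delta z)_t+\eta(Ag)_t+n_t=0,\qquad n_t\in N(z_t),\qquad t\ge1.\tag{5}$$
Dividing each block of (5) by $A(1)$, we assume in this appendix that $A(1)=1$. We still have $B(1)>0$.

### B.1 Near-affinity

*Proof of Lemma 4.* Write $\bar z=\sum\alpha_iz_i$, $\bar g=\sum\alpha_iF(z_i)$ and $\sigma=\sum_{i<j}\alpha_i\alpha_j\Gamma_{ij}$. For every $y$,
$$0\le\sum_i\alpha_i\langle F(y)-F(z_i),y-z_i\rangle=\langle F(y)-\bar g,y-\bar z\rangle+\sigma .$$
Take $y=\bar z+v/(2\ell)$ with $v=\bar g-F(\bar z)$. By the Lipschitz bound, the last inner product is at most $-\|v\|^2/(4\ell)$. ∎

The coefficient vector of $\Delta^q$ is $2^{q-1}$ times the difference of two probability vectors. Apply Lemma 4 to both, and use the Lipschitz bound between the two averaged points. For every sequence with $g_t=F(z_t)$, this gives
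$$\|(\Delta^qg)_t\|\le\ell\|(\Delta^qz)_t\|+2^{q+1}\Big(\ell\sum_{t-q\le i<j\le t}\Gamma_{ij}\Big)^{1/2}.\tag{6}$$

### B.2 Constructing the multiplier

Let $\pi$ be the filter with coefficients $\pi_j\propto e^{-\varepsilon|j|}$ that sum to $1$. On the circle,
$$\pi=\frac{(1-e^{-\varepsilon})^2}{|1-e^{-\varepsilon}w|^2},\qquad 1-\pi=\frac{e^{-\varepsilon}|1-w|^2}{|1-e^{-\varepsilon}w|^2}=\sum_{\tau\ge1}\pi_\tau|1-w^\tau|^2 .\tag{7}$$

**Lemma 8.** *For each rule in $\mathcal R$ and every sufficiently small $\varepsilon>0$, there is a filter $\Psi$ with the following properties.*

1. *$A^*\Psi-1$ vanishes to order at least $2k$ at $w=1$. In particular, $\Psi(1)=1$.*
2. *$\operatorname{Re}(\Delta B\overline\Psi)\ge c\,|1-w|^{2k}$ for some $c>0$.*
3. *If the rule settles, the coefficients of $(1-\pi)\Psi$ and of $(2-\pi)\Psi$ at all indices $j\ne0$ are nonpositive.*

*Proof.* **A first multiplier.** Suppose that the rule settles. For $\tau\in\mathbb Z$, let $S_\tau=(1-w^\tau)/(1-w)$, which is a Laurent polynomial. We claim that some finite nonnegative combination of the continuous functions $\operatorname{Re}(B\overline{S_\tau})$ is strictly positive on the circle.

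Otherwise, separate their convex cone from the open cone of strictly positive continuous functions. This gives a probability measure $\mu$ on the circle with $\int\operatorname{Re}(B\overline{S_\tau})\,d\mu\le0$ for all $\tau$. Regard the complex space $L^2(\mu)$ as a real Hilbert space, and set
$$z_t=\frac{w^{-t}-1}{1-w},\qquad n_t=-B(w)w^{-t}\qquad(t\in\mathbb Z).$$
Then $(\Delta z)_t=w^{-t}$ has norm $1$, and $B\Delta z+n=0$. Moreover,
$$\langle n_t,z_t-z_{t-\tau}\rangle=-\int\operatorname{Re}(B\overline{S_\tau})\,d\mu\ge0 .$$
So $(z_t)$ is a run with zero gradients on its own closed convex hull. This contradicts settling and proves the claim.

Let $\alpha_\tau\ge0$ be the weights of the combination, and set $M_0=\sum_\tau\alpha_\tau(1-w^\tau)$. If the rule does not settle, set $M_0=\Delta B$ instead. In both cases $\operatorname{Re}(\Delta B\overline{M_0})\ge c|1-w|^2$.

The function $\operatorname{Re}(\Delta B)$ is even in $\omega$ and vanishes at $\omega=0$, so it is $O(|1-w|^2)$. Hence, for a large constant $R$, the filter $M=1+RM_0$ satisfies
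$$M(1)=1,\qquad\operatorname{Re}(\Delta B\overline M)\ge|1-w|^2 .\tag{8}$$
If the rule settles, $M$ is a Laurent polynomial whose coefficients at $j\ne0$ are nonpositive.

**Correction near $w=1$.** Let $P$ be the Taylor polynomial of degree $2k+1$ of $1/A^*$ at $1$. The order of the rule is at most $k$, so (2) gives
$$\operatorname{Re}(\Delta B\overline P)\ge c|1-w|^{2k}\tag{9}$$
on an arc around $1$ that does not depend on $\varepsilon$. Let $\tilde\pi$ be the analogue of $\pi$ with parameter $2\varepsilon$, and define
$$\chi=1-(1-\tilde\pi)^k,\qquad\Psi=(1-\chi)M+\chi P .$$

By (7), $1-\chi$ vanishes to order $2k$ at $1$. This proves item 1. Also $0\le\chi\le1$, so (8) and (9) give item 2 on the arc. Off the arc, $\chi\to0$ uniformly as $\varepsilon\to0$, and item 2 follows from (8).

**Signs.** In this paragraph all bounds are coefficientwise, with constants independent of $\varepsilon$. If $X$ is a fixed Laurent polynomial with $X(1)=0$, then
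$$|(X\pi)_j|\le C\varepsilon\pi_j,\qquad|(X\tilde\pi)_j|\le C\varepsilon\tilde\pi_j ,$$
because neighboring coefficients of each kernel have ratio $1+O(\varepsilon)$. In addition,
$$\tilde\pi_j\le C\pi_j,\qquad(\tilde\pi\pi)_j\le\pi_j\sum_i\tilde\pi_ie^{\varepsilon|i|}\le C\pi_j .$$
Since $\chi$ is a fixed polynomial in $\tilde\pi$ without constant term, it follows that $|(X\chi)_j|+|(X\chi\pi)_j|\le C\varepsilon\pi_j$.

For $\sigma\in\{1,2\}$, write
$$(\sigma-\pi)\Psi=\sigma M-\pi-(M-1)\pi+(\sigma-\pi)\chi(P-M).$$
Both $M-1$ and $P-M$ vanish at $1$. So the coefficient at $j\ne0$ is at most $-\pi_j+C\varepsilon\pi_j$, which is negative for small $\varepsilon$. ∎

From now on, fix one $\varepsilon$ that works for all rules in $\mathcal R$.

### B.3 Two auxiliary lemmas

**Lemma 9 (Slow growth).** *For every $\xi>1$ there is $c_\xi>0$ such that $\eta\ell\le c_\xi$ implies $\sup_{t\ge0}\xi^{-t}\|z_t\|<\infty$.*

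*Proof.* We first show that there is $C_0\ge1$ with the following property. With zero gradients, a history whose increments are at most $1$ produces increments at most $C_0$.

For an unconstrained block, this holds because $1/B$ is a filter with only nonnegative powers of $w$.

For a settling rule, suppose it fails. For each $m\ge1$, take such a run that has an increment larger than $4^m$. Translate it so that $z_0=0$, and scale it by $2^{-m}$. The Hilbert direct sum of these runs is a run on the product of their action sets. Its history has bounded increments, but its later increments are unbounded. This contradicts settling.

Now set $Q_t=\max\{\|z_t-z^*\|,\ \sup_{j\le t}\|(\Delta z)_j\|\}$. Compare the next $L$ steps with the continuation from time $t$ that has zero gradients. We have $\|z_j-z^*\|\le(1+t-j)Q_t$ for $j\le t$, and projections are nonexpansive. Induction over the $L$ steps therefore bounds the difference between the two runs by $C_L(\eta\ell Q_t+\eta\|F(z^*)\|)$. After enlarging $C_L$, we obtain
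$$Q_{t+j}\le(1+C_0L+C_L\eta\ell)Q_t+C_L\eta\|F(z^*)\|\qquad(1\le j\le L).$$
Choose $L$ with $2+C_0L\le\xi^L$, and then require $C_L\eta\ell\le1$. ∎

Write $|U|_1$ for the sum of the absolute values of the coefficients of $U$.

**Lemma 10 (Interpolation).** *For each integer $L\ge1$, there are polynomials $U,V$ of degree at most $kL$ with*
$$\Delta=U+V\Delta^k,\qquad U(1)=0,\qquad|U|_1\le2^k/L,\qquad|V|_1\le L^{k-1}.$$

*Proof.* Let $E=(1+w+\dots+w^{L-1})/L$. Take $U=\Delta\,(1-(1-E)^{k-1})$ and $V=((1-E)/\Delta)^{k-1}$. The bounds follow from $|E|_1=1$, $|\Delta E|_1=2/L$ and $|(1-E)/\Delta|_1\le L$. ∎

### B.4 The energy estimate

**Notation.** Steps 1–4 below use finitely many filters, all determined by $\mathcal R$, together with a family of polynomials indexed by $\tau$ that we treat explicitly. Fix $\rho<1$ such that those finitely many filters have coefficients $O(\rho^{4|j|})$.

For sequences $x,y$ and an integer interval $I=(s,t]$, define
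$$[x]_t=\sup_j\rho^{|j-t|}\|x_j\|,\qquad\langle x,y\rangle_I=\sum_{j\in I}\langle x_j,y_j\rangle,\qquad\partial(x,y)=[x]_s[y]_s+[x]_t[y]_t,$$
and let $\|x\|_I^2=\langle x,x\rangle_I$. By Lemma 9, these quantities are finite for all our sequences once $\eta\ell$ is small. Geometric summation gives
$$[Xx]_t\le C[x]_t,\qquad[x]_t\le\|x_t\|+C[\Delta x]_t .\tag{10}$$

We also have
$$\langle Xx,y\rangle_I=\langle X(\mathbf 1_Ix),\mathbf 1_Iy\rangle_{\mathbb Z}+O(\partial(x,y)).$$
Indeed, the difference consists of the terms $\langle X_{j-i}x_i,y_j\rangle$ with $j\in I$ and $i\notin I$. At most $2d$ of them have $|i-j|=d$, and each of those is $O(\rho^{3d}\partial(x,y))$. Parseval's identity now gives
$$\begin{aligned}
\langle Xx,y\rangle_I&=\langle x,X^*y\rangle_I+O(\partial(x,y)),\\
|\langle Xx,y\rangle_I|&\le C\|x\|_I\|y\|_I+C\partial(x,y),\\
\langle Xx,x\rangle_I&\ge-C\partial(x,x)\qquad\text{if }\operatorname{Re}X\ge0 .
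\end{aligned}\tag{11}$$

**Removing the history.** The constant sequence $z^*$ satisfies (1). By nonexpansiveness and induction,
$$\|z_j-z^*\|\le C_JD\qquad(1\le j\le J),\tag{12}$$
where $C_J$ depends only on $J$ and $\mathcal R$.

Redefine $(z_j,g_j,n_j)=(z_1,g_1,n_1)$ for $j\le0$. Then $g_j=F(z_j)$ and $n_j\in N(z_j)$ for every $j\in\mathbb Z$, and (5) becomes
$$B\Delta z+\eta Ag+n=r\quad\text{on }\mathbb Z,\qquad\|r_j\|\le CD\rho^{4\max(j,0)} .\tag{13}$$
To check the bound, note that the redefinition changes $(\Delta z)_j$ and $\eta g_j$ only for $j\le1$, and by at most $CD(1+|j|)$. This proves the bound for $j\ge1$. For $j\le0$ we have $r_j=r_1$.

**Proposition 11.** *Suppose that $\eta\ell$ is small enough. Let $x=z-z^*$, where $z^*$ is any equilibrium, or let $x=\Delta z$. Then for all $T>s\ge0$,*
$$\|x_T\|^2+\|\Delta^kx\|_{(s,T]}^2\le C\mathcal E_s,\qquad\text{where }\mathcal E_s=[x]_s^2+D^2\rho^{2s}.$$

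*Proof.* Put $n^*=-\eta F(z^*)\in N(z^*)$. We treat the two cases together, with the following notation.

| | $x$ | $h$ | $m$ | $e$ | $Y$ |
|---|---|---|---|---|---|
| Case 0 | $z-z^*$ | $g-F(z^*)$ | $n-n^*$ | $r$ | $2-\pi$ |
| Case 1 | $\Delta z$ | $\Delta g$ | $\Delta n$ | $\Delta r$ | $(1-\pi)/(\Delta^*\Delta)$ |

In both cases $\|h_j\|\le\ell\|x_j\|$, the filter $Y$ is real and strictly positive on the circle, and
$$B\Delta x+\eta Ah+m=e.\tag{14}$$
We pair (14) with $v=Y\Psi x$ over an interval $I=(s,t]$.

**Step 1: the linear term.** In each block, write
$$B^*Y\Psi=\kappa\,\frac{1+w}2+W\Delta,\qquad\kappa=B(1)Y(1)>0,$$
where $W$ is a filter. The product $(1-\bar w)(1+w)$ is purely imaginary on the circle. So item 2 of Lemma 8 gives $\operatorname{Re}W\ge c|1-w|^{2k-2}$.

The pairing of $\Delta x$ with $\frac{1+w}2x$ telescopes. For the remaining part, apply the last line of (11) to the filter $W-c(\Delta^*\Delta)^{k-1}$ and the sequence $\Delta x$. Together with the first line of (11), this gives
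$$\langle B\Delta x,v\rangle_I\ge c\|x_t\|^2-C\|x_s\|^2+c\|\Delta^kx\|_I^2-C\partial(\Delta x,x).\tag{15}$$

**Step 2: the normal vectors.** We claim that
$$\langle m,v\rangle_I\ge-C\partial(m,x).\tag{16}$$
In an unconstrained block $m=0$. So consider a block whose rule settles.

In Case 0, let $X=(2-\pi)\Psi$. By item 3 of Lemma 8 and $X(1)=1$,
$$v_j=(z_j-z^*)+\sum_{\tau\ne0}|X_\tau|(z_j-z_{j-\tau}).$$
Hence $\langle n_j,v_j\rangle\ge0$. The numbers $u_j=-\langle n^*,x_j\rangle$ satisfy $0\le u_j\le\langle m_j,x_j\rangle$, and
$$\langle m_j,v_j\rangle\ge-\langle n^*,v_j\rangle\ge\sum_{\tau\ne0}|X_\tau|(u_j-u_{j-\tau}).$$
For each $\tau$, the sum over $j\in I$ telescopes to at most $2|\tau|$ terms whose indices lie within $|\tau|$ of an endpoint. Each such term has absolute value at most $\rho^{-2|\tau|}\partial(m,x)$. Summing over $\tau$ gives (16).

In Case 1, let $X=(1-\pi)\Psi$. Then $X(1)=0$, and
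$$v_j-v_{j+1}=(Xz)_j=\sum_{\tau\ne0}|X_\tau|(z_j-z_{j-\tau}).$$
Hence $\langle n_j,v_j-v_{j+1}\rangle\ge0$, and summation by parts gives
$$\langle m,v\rangle_I\ge\langle n_t,v_{t+1}\rangle-\langle n_s,v_{s+1}\rangle .$$
The filter $Y\Psi\Delta$ vanishes at $1$. So $v_{t+1}$ is a combination of the vectors $z_t-z_j$ with coefficients $O(\rho^{4|t-j|})$. For each $j$,
$$0\le\langle n_t,z_t-z_j\rangle\le\langle n_t-n_j,z_t-z_j\rangle\le C\rho^{-2|t-j|}[m]_t[x]_t .$$
Thus $|\langle n_t,v_{t+1}\rangle|\le C[m]_t[x]_t$. The same bound holds at $s$, which proves (16).

**Step 3: the gradients.** By item 1 of Lemma 8, we have $Y(A^*\Psi-1)=(\Delta^*)^k\,\Omega\,\Delta^k$ for some filter $\Omega$. By (11),
$$\langle Ah,v\rangle_I\ge\langle h,Yx\rangle_I-C\|\Delta^kh\|_I\|\Delta^kx\|_I-C\ell\,\partial(x,x).\tag{17}$$

The filter $Y$ is the same in all blocks, so we can apply monotonicity to the first term. By (7),
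$$Y=1+\sum_{\tau\ge1}\pi_\tau(1-w^\tau)^*(1-w^\tau)\ \ \text{in Case 0},\qquad Y=\sum_{\tau\ge1}\pi_\tau S_\tau^*S_\tau\ \ \text{in Case 1}.$$
Move the starred factor onto $h$. In both cases the $\tau$-th term becomes $\pi_\tau\sum_{j\in I}\Gamma_{j,j-\tau}$.

The error in this step consists of $O(\tau^3)$ inner products whose indices lie within $\tau$ of an endpoint. It is therefore $O(\pi_\tau\tau^3\rho^{-2\tau}\partial(h,x))$, which is summable in $\tau$. In Case 0 the additional term $\langle h,x\rangle_I$ is nonnegative. Every $\Gamma_{ij}$ is also nonnegative, so
$$\langle h,Yx\rangle_I\ge cG-C\ell\,\partial(x,x),\qquad G=\sum_{j\in I}\sum_{\tau=1}^{k+1}\Gamma_{j,j-\tau}.$$

Next apply (6), with $q=k$ in Case 0 and $q=k+1$ in Case 1. The pairs in which both indices are at most $s$ contribute $O(\ell[x]_s^2)$ to the sum of the $\Gamma_{ij}$. Thus
$$\|\Delta^kh\|_I\le\ell\|\Delta^kx\|_I+C\sqrt{\ell G}+C\ell[x]_s .$$
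Insert this into (17). By Young's inequality, the term $cG$ absorbs $C\sqrt{\ell G}\,\|\Delta^kx\|_I$ at a cost of $C\ell\|\Delta^kx\|_I^2$. We conclude that
$$\langle Ah,v\rangle_I\ge-C\ell\big(\|\Delta^kx\|_I^2+\partial(x,x)\big).\tag{18}$$

**Step 4: combining the terms.** By (13),
$$|\langle e,v\rangle_I|\le CD\sum_{j>s}\rho^{4j}\rho^{s-j}[x]_s\le C\mathcal E_s .$$
By (14), for $j\ge0$,
$$[m]_j\le C\big([\Delta x]_j+\eta\ell[x]_j+D\rho^j\big).$$
Adding (15), (16) and $\eta$ times (18) now gives
$$c\|x_t\|^2+(c-C\eta\ell)\|\Delta^kx\|_I^2\le C\mathcal E_s+C\big([\Delta x]_t+\eta\ell[x]_t+D\rho^t\big)[x]_t .$$
For small $\eta\ell$, (10) and Young's inequality turn this into
$$\|x_t\|^2+\|\Delta^kx\|_{(s,t]}^2\le C_1\mathcal E_s+C_1[\Delta x]_t^2\qquad(t>s).\tag{19}$$

**Step 5: removing the boundary term.** Let $\theta_t=\gamma^{|t-T|}$, with $\gamma\in[\rho,1)$ to be chosen. All sums below run over $t>s$. We use three inequalities.

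First,
$$[\Delta x]_t^2\le\rho^{2(t-s)}[\Delta x]_s^2+\sum_{j>s}\rho^{2|t-j|}\|(\Delta x)_j\|^2,$$
and $\theta_t\le\rho^{-|t-j|}\theta_j$. So, with $C_2$ independent of $\gamma$,
$$\sum\theta_t[\Delta x]_t^2\le C_2\mathcal E_s+C_2\sum\theta_t\|(\Delta x)_t\|^2 .$$

Second, suppose that $\gamma^{-kL}\le2$. Lemma 10 and Cauchy–Schwarz give
$$\sum\theta_t\|(\Delta x)_t\|^2\le\frac{4^{k+1}}{L^2}\sum\theta_t\|x_t\|^2+C_L\sum\theta_t\|(\Delta^kx)_t\|^2+C_L\mathcal E_s .$$
The last term accounts for the boundedly many indices at or before $s$. The constant $C_L$ does not depend on $\gamma$.

Third, $\sum_{t\ge j}\theta_t\ge\theta_j/(1-\gamma)$, so
$$\sum\theta_t\|(\Delta^kx)_t\|^2\le(1-\gamma)\sum\theta_t\|\Delta^kx\|_{(s,t]}^2 .$$

Choose $L$ with $4^{k+1}C_1C_2/L^2\le\frac12$. Then choose $\gamma$ with $\gamma^{-kL}\le2$ and $(1-\gamma)C_1C_2C_L\le\frac12$. These choices depend only on $\mathcal R$. Finally, take $\eta\ell$ small enough for Lemma 9 to hold with $\xi=\gamma^{-1/4}$, so that all the sums are finite.

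Multiply (19) by $\theta_t$ and sum over $t$. The three inequalities let us absorb the last term into the left side, which gives
$$\sum\theta_t\big(\|x_t\|^2+\|\Delta^kx\|_{(s,t]}^2\big)\le C\mathcal E_s .$$
The term $t=T$ is the desired bound. ∎

### B.5 Proof of Theorem 2

**Boundedness.** Apply Proposition 11 to $x=z-z^*$ with $s=0$. It shows that $S=\sup_t\|x_t\|$ is finite and satisfies $S\le C([x]_0+D)$. By (12), $[x]_0\le C_JD+\rho^JS$. Taking $J$ to be a large constant, we obtain
$$\sup_t\|z_t-z^*\|\le CD,\qquad\sum_{t\in\mathbb Z}\|(\Delta^kz)_t\|^2\le CD^2.\tag{20}$$

**A time of slow motion.** Let $T\ge8$ and $L=\lceil T^{1/(2k)}\rceil$. By Lemma 10,
$$\Delta z=U(z-z^*)+y,\qquad y=V\Delta^kz.$$
By (20), the first sequence is bounded by $CD/L$, and
$$\sum_s[y]_s^2\le C\sum_t\|y_t\|^2\le CL^{2k-2}D^2 .$$
So some integer $s\in[T/4,T/2]$ satisfies $[y]_s^2\le CL^{2k-2}D^2/T\le CD^2/L^2$. For this $s$ we have $[\Delta z]_s\le CD/L$.

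**The last iterate.** Apply Proposition 11 to $x=\Delta z$ with this $s$. It gives $\|(\Delta z)_t\|\le CD/L$ for all $t>s$. The earlier increments are at most $CD$, and they have weight at most $\rho^{T/2}$ in $[\Delta z]_T$. Hence
$$[\Delta z]_T\le CD\,T^{-1/(2k)}.$$
For $T<8$ the same bound follows from (20).

By (13),
$$\eta g_T+n_T=r_T-(B\Delta z)_T-\eta((A-1)g)_T .$$
Since $A-1$ is divisible by $\Delta$, the right side has norm at most $CD\rho^T+C[\Delta z]_T$. As $n_T/\eta\in N(z_T)$, this proves (4). For $T=1$, the original increment $z_1-z_0$ is bounded by (12).

**Convergence.** In finite dimension, (20) gives a cluster point $\bar z$. It is an equilibrium, by (4) and the closedness of the graph of $N$. Along a subsequence of times $s$ with $z_s\to\bar z$, inequality (10) gives $[z-\bar z]_s\to0$. Proposition 11, applied with the equilibrium $\bar z$, then shows that $\sup_{T>s}\|z_T-\bar z\|\to0$. ∎

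### B.6 Proof of Corollary 3

The three rules have the following data, where $\vartheta=1/\varphi$.

| Rule | $A$ | $B$ | Left side of (3) |
|---|---|---|---|
| 1 | $(1+\alpha)w-\alpha w^2$ | $1-\beta w$ | $\frac1{1-\beta}-\alpha$ |
| 2 | $w$ | $1/(1-\vartheta w)$ | $1-\frac{\vartheta}{1-\vartheta}$ |
| 3 | $(\tau+2)w^{\tau+1}-(\tau+1)w^{\tau+2}$ | $1$ | $0$ |

In the stated ranges, (3) holds and $B$ has no zero in the closed disk.

With zero gradients, rule 1 satisfies $\|z_t-z_{t-1}\|\le|\beta|\,\|z_{t-1}-z_{t-2}\|$. Rule 2 plays the feasible point $\bar z_0$ forever, and rule 3 does not move. So all three settle.

Rules 1 and 2 have the function $\lambda$ of a 2-SCLI whose $B$ has no zero in the closed disk. By Propositions 1 and 6, they can pass the test only with order $1$, that is, only if (3) holds. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 5

Let $u=T^{-1/(2k)}$ and $\nu=u/\eta$, so that $\nu\le\ell$ for large $T$. As in Appendix A, $F(z)=-i\nu z$.

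The map $\lambda$ is conformal near $1$, with a real nonzero derivative there. Hence there is $\omega=O(u)$ with $\operatorname{Im}\lambda(e^{i\omega})=u$. By (2), $|\lambda(e^{i\omega})-iu|=O(1/T)$. So the equation $\lambda(w)=iu$ has a root with $|w|=1+O(1/T)$. The sequence $z_t=w^{-t}$ satisfies (1), and $c\le|z_t|\le C$ for $|t|\le T$.

To obtain a history of bounded size, replace $z_t$ by $z_{-T}$ for $t<-T$. For a rule of finite memory and large $T$, this has no effect on the run. In general it adds to each update a term of size at most $C\vartheta^T$, for some fixed $\vartheta<1$.

Let $\delta_t$ be the largest resulting deviation over the times $1,\dots,t$. Since $1/B$ has summable Taylor coefficients,
$$\delta_t\le(1+Cu)\delta_{t-1}+C\vartheta^T .$$
Thus $\delta_T\le CTe^{CuT}\vartheta^T$, which tends to $0$. For large $T$ the new run therefore has $\eta|F(z_T)|\ge cu$. Scaling it by a constant multiple of $D$ completes the proof. ∎

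### C.2 Proof of Proposition 6

Let a $p$-SCLI rule pass the test, and put $\kappa=A(1)/B(1)>0$. Then
$$\frac1{\lambda(w)}=\frac\kappa2\cdot\frac{1+w}{1-w}+R(w),$$
where $R$ is holomorphic near the closed disk. Since $A(0)=0$, we have $R(0)=-\kappa/2$. The first summand is purely imaginary on the circle. By the mean value property, $\operatorname{Re}(1/\lambda)$ is therefore negative somewhere on the circle.

The function $Q=\operatorname{Re}\big((1-w)B\overline A\big)$ has the same sign as $\operatorname{Re}(1/\lambda)$. It is a polynomial of degree at most $p$ in $\sigma=|1-w|^2$, and its lowest term is a positive multiple of $\sigma^k$. Since $Q$ takes a negative value, it is not a monomial. Hence $k\le p-1$.

Conversely, fix $k\ge1$. Choose $\theta$ so that $\sigma^{k-1}(1-\theta\sigma)$ has mean $-\frac12$ on the circle. Let $R$ be the real polynomial of degree $k$ that has this function as its real part on the circle. Set
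$$B=1,\qquad A=\tfrac12(1+w)+(1-w)R .$$
Then $A(0)=0$, $A(1)=1$ and $\deg A=k+1$. Moreover, $\operatorname{Re}\lambda=|\lambda|^2\operatorname{Re}R\sim\omega^{2k}$. This is a $(k+1)$-SCLI of order $k$, and so a $p$-SCLI for every $p\ge k+1$. It settles because $B=1$. ∎

### C.3 Proof of Proposition 7

Let $A$ be the Adams–Bashforth polynomial, and consider the method
$$z_t=z_{t-1}-\eta(Ag)_t+\eta\big[F(2z_{t-1}-z_{t-2})-2g_{t-1}+g_{t-2}\big].$$
The bracket vanishes whenever $F$ is affine.

Let $d(z)$ be the distance from $z=x+iy$ to the unit disk, and give the two players the costs $\pm\nu xy+\frac\ell4d(z)^2$. Then $F(0)=0$ and, for $z\ne0$,
$$F(z)=-i\nu z+\tfrac\ell2\big(1-1/|z|\big)_+z .$$
This is the sum of a skew map and the gradient of a convex function. For $0<|\nu|\le\ell/2$, it is monotone and $\ell$-Lipschitz, and $0$ is its only zero.

Try $z_t=rw^{-t}$ with $w=e^{i\omega}$ and $0<r\le1$. The bracket equals $\kappa\,w(2-w)z_t$, where
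$$\kappa=\frac\ell2\Big(1-\frac1{r|2-w|}\Big)_+ .$$
Since $|2-w|=1+\omega^2+O(\omega^4)$, for small $\omega$ we can choose $r$ to give $\kappa$ any value in $[0,\ell\omega^2/4]$. The sequence is a run exactly when
$$\lambda(w)=i\eta\nu+\eta\kappa\,\frac{w(2-w)}{A(w)} .$$
The last fraction tends to $1$ as $\omega\to0$. So the real part of this equation determines $\kappa\sim3\omega^4/(8\eta)$, and the imaginary part then determines $\nu\sim-\omega/\eta$. For small $\omega>0$, both values are admissible. The run then rotates forever on the circle of radius $r$. ∎
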